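# Sharp parameter ranges for relaxed inertial subgradient extragradient methods for equilibrium problems with and without monotonicity

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47H05, 47J25, 47J20

**Keywords:** Equilibrium problem; Subgradient extragradient method; Relaxation; Weak Minty condition; Periodic orbit

## Abstract

The two relaxed inertial subgradient extragradient methods of Rehman, Tan and Yao contain a factor $\kappa$ in the second proximal step, a relaxation parameter $\tau$, and a self-adaptive step size governed by $\mu\in(0,1)$. We determine their convergence region up to its boundary. The bifunction is assumed to be of Lipschitz type on the whole space and to have the usual convexity and continuity properties. If it is pseudomonotone, the first method converges weakly and the second strongly whenever
$$0<\tau<2,\qquad 0<\kappa<\frac{2(2-\tau)}{1+\mu-(1-\mu)(\tau-1)_+^2}.$$
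For every $\kappa$ above this bound, both methods can fail on a finite-dimensional strongly monotone problem. When pseudomonotonicity is replaced by a weak Minty condition with constant $\rho$ at every solution, we find the exact threshold for the ratio of $\rho$ to the limiting step size. For convex minimization, which includes image restoration, the threshold for the first method is $\tau\max\{1,\kappa\}=2$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $\mathcal B:\mathcal H\times\mathcal H\to\mathbb R$ is a bifunction that vanishes on the diagonal. The equilibrium problem asks for $x^*\in C$ such that
$$\mathcal B(x^*,u)\ge0\quad\text{for all }u\in C.\tag{EP}$$
Its solution set is denoted by $\mathrm{EP}(C,\mathcal B)$. Convex minimization, variational inequalities and Nash equilibrium problems are special cases.

Korpelevich's extragradient method [1] was extended to (EP) in [2,3]. Its standard analysis uses pseudomonotonicity and Mastroeni's condition [4]: for some $c_1,c_2>0$,
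$$\mathcal B(x,z)\le\mathcal B(x,y)+\mathcal B(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{L-type}$$
Censor, Gibali and Reich [5] replaced the feasible set in the second step by a half-space $\mathcal H_k$. Yang and Liu [6] gave a version for (EP) whose step sizes $\varpi_k$ depend on a parameter $\mu\in(0,1)$ and require no knowledge of $c_1,c_2$. Rehman, Tan and Yao [7] equipped this scheme with two further parameters. From an inertial point $w_k$ they compute
$$\begin{cases}
y_k=\arg\min_{u\in C}\{\varpi_k\mathcal B(w_k,u)+\frac12\|w_k-u\|^2\},\\
z_k=\arg\min_{u\in\mathcal H_k}\{\kappa\varpi_k\mathcal B(y_k,u)+\frac12\|w_k-u\|^2\},\\
x_{k+1}=(1-\tau)w_k+\tau z_k.
\end{cases}\tag{1}$$
They ask whether such methods can work without monotonicity. Their theorems cover pseudomonotone bifunctions, with $\kappa\le1$ and $\tau<1$.

Sufficient conditions are also known for each parameter separately. Tan, Cho and Yao [8] allow a second-step factor $\kappa<2/(1+\mu)$, and Izuchukwu, Ogwo and Zinsou [9] combine $\kappa=1$ with under-relaxation and inertia.

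For an unconstrained variational inequality, the update $x_{k+1}$ in (1) involves the two parameters only through $\kappa\tau$. Diakonikolas, Daskalakis and Jordan [10] showed that a shortened update of this kind handles nonmonotone operators satisfying a weak Minty condition with constant $\rho$. For $L$-Lipschitz operators, Pethick et al. [11] reached $\rho<1/(2L)$, treating constraints by a forward–backward–forward step. This range is tight for the extragradient method with constant steps [11,12], while methods with inner loops reach $\rho<1/L$ [13]. These results concern operators. For a general bifunction, or in the presence of $\mathcal H_k$, the two parameters do not merge. This suggests the following question:

*For exactly which pairs $(\kappa,\tau)$ does method (1) converge, and how much nonmonotonicity does each pair tolerate?*

Our contributions are as follows.

1. We find an explicit number $R=R(\kappa,\tau,\mu)$ such that, under Assumption 3.1, both methods of [7] converge when $\rho<R\lim_k\varpi_k$. Planar examples show that $R$ cannot be increased for any choice of parameters. For a fixed product $\kappa\tau$, the value of $R$ is largest at $\kappa=2/(1+\mu)$, which lies outside the range of [7].

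2. For pseudomonotone bifunctions and $0<\tau<2$, the condition becomes
$$\kappa<\kappa^*(\tau,\mu):=\frac{2(2-\tau)}{1+\mu-(1-\mu)(\tau-1)_+^2}.\tag{2}$$
For every $\kappa>\kappa^*$ we construct a *strongly monotone* counterexample, in a finite dimension that depends on the parameters. In particular, the bound $2/(1+\mu)$ is sharp at $\tau=1$.

3. For convex minimization, the weakly convergent method converges if $\tau\max\{1,\kappa\}<2$ and can fail if $\tau\max\{1,\kappa\}>2$.

We do not settle the cases of equality. Sharpness refers to the self-adaptive rule, and we make no such claim for a fixed step chosen from $c_1,c_2$. Our convergence proof follows the pattern of the hybrid proximal extragradient framework [14]. Disproving convergence by interpolating a periodic orbit is a known strategy in optimization [15]; here we develop such an interpolation for bifunctions.

Section 2 contains the preliminaries. Section 3 proves convergence and sharpness. Section 4 treats image restoration and a Nash–Cournot type problem, and Section 5 concludes.

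## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $N_C$ for the normal cone, and $t_+=\max\{t,0\}$. If $\varphi:\mathcal H\to\mathbb R$ is convex and continuous, the Moreau envelope
$$m(x)=\min_{u\in C}\{\varphi(u)+\tfrac12\|u-x\|^2\}$$
is convex and has the $1$-Lipschitz gradient $\nabla m(x)=x-y$, where $y$ is the minimizer. Moreover,
$$\varphi(u)-\varphi(y)\ge\langle x-y,u-y\rangle\quad\text{for all }u\in C.\tag{3}$$
See [16, Chapter 12].

**Definition 2.1.** The bifunction $\mathcal B$ is

(i) *strongly monotone* if $\mathcal B(x,u)+\mathcal B(u,x)\le-\sigma\|x-u\|^2$ on $C$ for some $\sigma>0$;

(ii) *pseudomonotone* if $\mathcal B(x,u)\ge0$ implies $\mathcal B(u,x)\le0$ on $C$.

**Definition 2.2.** For $\rho>0$, the set $S_\rho$ of *weak Minty points* consists of all $p\in C$ such that
$$\min_{u\in C}\Big\{\mathcal B(y,u)+\frac1{4\rho}\|u-p\|^2\Big\}\le0\quad\text{for all }y\in C.$$
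We also put $S_0=\{p\in C:\mathcal B(y,p)\le0\text{ for all }y\in C\}$.

These sets are closed and convex when each $\mathcal B(y,\cdot)$ is convex and continuous. Pseudomonotonicity gives $\mathrm{EP}(C,\mathcal B)\subseteq S_0$. For $C=\mathcal H$ and $\mathcal B(y,u)=\langle Fy,u-y\rangle$, the definition reads $\langle Fy,y-p\rangle\ge-\rho\|Fy\|^2$, which is the weak Minty condition of [10] as normalized in [12].

For $\mu\in(0,1)$ and $t\ge0$, define
$$h_\mu(t)=\frac{1+\mu}4-(1-\mu)\Big(\frac12-t\Big)_+^2 .$$
Thus $h_\mu$ is constant on $[\frac12,\infty)$, and
$$h_\mu(s)=s(1-s)+\frac\mu2\big(s^2+(1-s)^2\big)\quad\text{for }0\le s\le\tfrac12.\tag{4}$$

**Lemma 2.3.** *Let $\kappa,\tau>0$. The equation $t=\kappa h_\mu(t)$ has a unique positive root $\nu=\nu(\kappa,\mu)$. This root is continuous in $\mu$, and $\kappa h_\mu(t)-t$ has the sign of $\nu-t$. The number*
$$R=\kappa\Big(1-\nu-\frac\tau2\Big)\tag{5}$$
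*has the following properties.*

(i) *If $\tau<2$, then $R$ has the sign of $\kappa^*(\tau,\mu)-\kappa$. If $\tau\ge2$, then $R<0$.*

(ii) *$R\le\frac1{1+\mu}-\frac{\kappa\tau}2$, with equality exactly when $\kappa=\frac2{1+\mu}$.*

**Proof.** The function $h_\mu$ is concave and bounded, and $h_\mu(0)=\mu/2>0$. Hence $h_\mu(t)/t$ decreases strictly from $+\infty$ to $0$. This gives the root and the sign rule. Continuity follows because a strict sign at a given $t$ persists under small changes of $\mu$.

For (i) with $\tau<2$, take $t=1-\tau/2$ and note that $t/h_\mu(t)=\kappa^*$. The case $\tau\ge2$ is clear. For (ii), we have $h_\mu(t)\ge(1+\mu)t(1-t)$, with equality only at $t=\frac12$. Therefore $\kappa(1-\nu)=\nu(1-\nu)/h_\mu(\nu)\le1/(1+\mu)$, with equality exactly when $\nu=\frac12$. $\square$

**Lemma 2.4** ([17]). *Let $a_k\ge0$, $\beta_k\in(0,1)$, $\sum\beta_k=\infty$ and $a_{k+1}\le(1-\beta_k)a_k+\beta_k\zeta_k$. Suppose that $\limsup_j\zeta_{k_j}\le0$ for every subsequence with $\liminf_j(a_{k_j+1}-a_{k_j})\ge0$. Then $a_k\to0$.*

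**Lemma 2.5** ([18]). *If $a_k,\epsilon_k\ge0$, $a_{k+1}\le a_k+\epsilon_k$ and $\sum\epsilon_k<\infty$, then $\{a_k\}$ converges.*

**Lemma 2.6** ([19]). *Let $S\subseteq\mathcal H$ be nonempty. If $\|x_k-p\|$ converges for each $p\in S$ and all weak cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

**Lemma 2.7.** *Let $q$ be a polynomial of degree at most two on $\mathbb R^n$ with $q(p)<0$. For all large $K$, we have $q(x)\le K\|x-p\|^2$ for every $x$.*

**Proof.** With $r=\|x-p\|$, we have $q(x)\le q(p)+Mr+Mr^2$ for some $M$. Now use $Mr\le|q(p)|+M^2r^2/(4|q(p)|)$. $\square$

## 3. Main results

We first state the weakly convergent method of [7], allowing arbitrary positive $\kappa$ and $\tau$.

**Algorithm 1.** Choose $x_0,x_1\in\mathcal H$, $\theta\in[0,1]$, $\varpi_1,\kappa,\tau>0$, $\mu\in(0,1)$, and positive $\epsilon_k$ with $\sum\epsilon_k<\infty$. For $k\ge1$:

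1. Choose $\theta_k\in[0,\theta/2]$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$, and put $w_k=x_k+\theta_k(x_k-x_{k-1})$.
2. Compute $y_k,z_k,x_{k+1}$ by (1), where
$$\mathcal H_k=\{u:\langle w_k-\varpi_k\omega_k-y_k,u-y_k\rangle\le0\}$$
and $\omega_k$ is a subgradient of $\mathcal B(w_k,\cdot)$ at $y_k$ with $w_k-\varpi_k\omega_k-y_k\in N_C(y_k)$.
3. Put
$$\Delta_k=\mathcal B(w_k,z_k)-\mathcal B(w_k,y_k)-\mathcal B(y_k,z_k),\qquad Q_k=\|w_k-y_k\|^2+\|z_k-y_k\|^2.$$
Set $\varpi_{k+1}=\min\{\varpi_k,\mu Q_k/(2\Delta_k)\}$ if $\Delta_k>0$, and $\varpi_{k+1}=\varpi_k$ otherwise.

**Assumption 3.1.**

- (F1) For every $x\in\mathcal H$, the function $\mathcal B(x,\cdot)$ is convex and continuous, and $\mathcal B(x,x)=0$.
- (F2) Condition (L-type) holds on $\mathcal H$.
- (F3) For every $u\in C$, the function $\mathcal B(\cdot,u)$ is sequentially weakly upper semicontinuous on $C$.
- (F4) $\emptyset\ne\mathrm{EP}(C,\mathcal B)\subseteq S_\rho$ for a given $\rho\ge0$.

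We impose (F2) on $\mathcal H$, as in [9], because $w_k$ and $z_k$ may lie outside $C$. It gives $\Delta_k\le\max\{c_1,c_2\}Q_k$. Hence, as in [6],
$$\varpi_k\downarrow\varpi\ge\min\Big\{\varpi_1,\frac{\mu}{2\max\{c_1,c_2\}}\Big\}>0.\tag{6}$$

From now on, put
$$d_k=w_k-z_k,\qquad b_k=-\kappa\varpi_k\mathcal B(y_k,z_k).$$
The next two lemmas use only Steps 2 and 3, so they hold for any choice of the points $w_k$. The main point is that $b_k$ is bounded from both sides.

**Lemma 3.2.** *Assume* (F1)–(F3). *Then*
$$\kappa\varpi_k\mathcal B(y_k,u)\ge\langle d_k,u-z_k\rangle-b_k\quad\text{for all }u\in C,\tag{7}$$
$$\langle d_k,y_k-z_k\rangle\le b_k\le\kappa\langle w_k-y_k,y_k-z_k\rangle+\kappa\varpi_k\Delta_k.\tag{8}$$
*Moreover:*

(i) *There are $M>0$ and $\nu_k\to\nu$ such that $\|w_k-y_k\|\le M\|d_k\|$ and $b_k\le\nu_k\|d_k\|^2$ for all large $k$.*

(ii) *If $d_{k_j}\to0$ and $w_{k_j}\rightharpoonup\hat x$, then $\hat x\in\mathrm{EP}(C,\mathcal B)$.*

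**Proof.** Inequality (7) is (3) for the subproblem on $\mathcal H_k\supseteq C$. Taking $u=y_k$ gives the left half of (8). Since $z_k\in\mathcal H_k$,
$$\varpi_k[\mathcal B(w_k,z_k)-\mathcal B(w_k,y_k)]\ge\varpi_k\langle\omega_k,z_k-y_k\rangle\ge\langle w_k-y_k,z_k-y_k\rangle,$$
which gives the right half.

Put $\mu_k=\mu\varpi_k/\varpi_{k+1}$ and $r_k=y_k-\frac12(w_k+z_k)$. Then $\mu_k\to\mu$ and $\varpi_k\Delta_k\le\mu_kQ_k/2$. Substituting $w_k-y_k=\frac12d_k-r_k$ and $y_k-z_k=\frac12d_k+r_k$ into (8), we obtain
$$\tfrac12\|d_k\|^2-\|d_k\|\|r_k\|\le b_k\le\kappa\Big[\frac{1+\mu_k}4\|d_k\|^2-(1-\mu_k)\|r_k\|^2\Big].\tag{9}$$
Let $k$ be so large that $\mu_k\le(1+\mu)/2$. Comparing the two ends of (9) gives
$$\tfrac12\kappa(1-\mu)\|r_k\|^2\le\|d_k\|\|r_k\|+\tfrac12\kappa\|d_k\|^2.$$
Thus $\|r_k\|$, and hence $\|w_k-y_k\|$, is at most a constant times $\|d_k\|$.

Set $\nu_k=\nu(\kappa,\mu_k)$. If $d_k=0$, then $r_k=0$ and $b_k=0$. Otherwise let $t=b_k/\|d_k\|^2$, which we may assume positive. The left half of (9) gives $\|r_k\|\ge(\frac12-t)_+\|d_k\|$. The right half then gives $t\le\kappa h_{\mu_k}(t)$, so $t\le\nu_k$. This proves (i).

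In (ii), part (i) yields $y_{k_j}\rightharpoonup\hat x\in C$. By (6), (7) and (i), $\liminf_j\mathcal B(y_{k_j},u)\ge0$ for each $u\in C$. Now (F3) gives $\mathcal B(\hat x,u)\ge0$. $\square$

**Lemma 3.3.** *Let Assumption 3.1 hold and let $\rho<R\varpi$. There is $\sigma>0$ such that, for all large $k$,*
$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2-\sigma\|d_k\|^2\quad\text{for all }p\in S_\rho.\tag{10}$$

**Proof.** Suppose $\rho>0$, and choose $u\in C$ with $\mathcal B(y_k,u)\le-\|u-p\|^2/(4\rho)$. By (7),
$$\langle d_k,z_k-p\rangle\ge-b_k+\langle d_k,u-p\rangle+\frac{\kappa\varpi_k}{4\rho}\|u-p\|^2\ge-b_k-\frac{\rho}{\kappa\varpi_k}\|d_k\|^2.$$
For $\rho=0$, the final bound follows from (7) with $u=p$. Since $x_{k+1}=w_k-\tau d_k$,
$$\begin{aligned}\|x_{k+1}-p\|^2&=\|w_k-p\|^2-2\tau\langle d_k,z_k-p\rangle-\tau(2-\tau)\|d_k\|^2\\&\le\|w_k-p\|^2-2\tau\Big(1-\frac\tau2-\nu_k-\frac\rho{\kappa\varpi_k}\Big)\|d_k\|^2.\end{aligned}\tag{11}$$
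The last bracket tends to $(R-\rho/\varpi)/\kappa>0$. $\square$

**Theorem 3.4.** *Let Assumption 3.1 hold and let $\rho<R\varpi$. Then the sequence $\{x_k\}$ of Algorithm 1 converges weakly to a point of $\mathrm{EP}(C,\mathcal B)$.*

**Proof.** Let $p$ be a solution. For large $k$, (10) gives
$$\|x_{k+1}-p\|\le\|w_k-p\|\le\|x_k-p\|+\epsilon_k.$$
By Lemma 2.5, $\|x_k-p\|$ and $\|w_k-p\|$ converge to the same limit. Hence $d_k\to0$ by (10). Since $w_k-x_k\to0$, Lemmas 3.2(ii) and 2.6 finish the proof. $\square$

By (6), the hypothesis $\rho<R\varpi$ can be checked in advance when $c_1,c_2$ are known. For $\rho=0$ it is simply $R>0$.

**Algorithm 2.** Proceed as in Algorithm 1, but put
$$w_k=(1-\beta_k)[x_k+\theta_k(x_k-x_{k-1})].$$
Here $\beta_k\in(0,1)$, $\beta_k\to0$ and $\sum\beta_k=\infty$. The condition $\epsilon_k/\beta_k\to0$ replaces the summability of $\{\epsilon_k\}$.

In [7], the step rule of Algorithm 2 is printed with $\mu$ in place of $\mu/2$. We use Step 3 above for both algorithms.

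**Theorem 3.5.** *Let Assumption 3.1 hold and let $\rho<R\varpi$. Then the sequence $\{x_k\}$ of Algorithm 2 converges strongly to the solution of least norm.*

**Proof.** Let $p$ be the point of least norm in $S_\rho$. For large $k$,
$$\|x_{k+1}-p\|\le\|w_k-p\|\le(1-\beta_k)\|x_k-p\|+\beta_k(\|p\|+\epsilon_k/\beta_k),$$
so $\{x_k\}$ and $\{w_k\}$ are bounded. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ gives
$$\|w_k-p\|^2\le(1-\beta_k)(\|x_k-p\|+\epsilon_k)^2+2\beta_k\langle p,p-w_k\rangle.$$
Put $a_k=\|x_k-p\|^2$. By (10), for some constant $M_1$ and all large $k$,
$$a_{k+1}\le(1-\beta_k)a_k+\beta_k\zeta_k-\sigma\|d_k\|^2,\qquad\zeta_k=M_1\frac{\epsilon_k}{\beta_k}+2\langle p,p-w_k\rangle.\tag{12}$$

Suppose that $\liminf_j(a_{k_j+1}-a_{k_j})\ge0$. Since $\{\zeta_k\}$ is bounded, (12) gives $d_{k_j}\to0$. Every weak cluster point $\hat x$ of $\{w_{k_j}\}$ is then a solution. It lies in $S_\rho$, so $\langle p,p-\hat x\rangle\le0$. Thus $\limsup_j\zeta_{k_j}\le0$, and Lemma 2.4 yields $x_k\to p$.

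Finally, $w_k\to p$, and $d_k\to0$ by (12). Hence $p$ is a solution by Lemma 3.2(ii). By (F4), it is the solution of least norm. $\square$

We now turn to sharpness. The counterexamples have $C=\mathcal H=\mathbb R^n$ and are maxima of finitely many quadratic polynomials.

**Lemma 3.6.** *Let $T$ be linear on $\mathbb R^n$, with $\langle Tu,u\rangle>0$ for $u\ne0$. Let $p_1,\dots,p_m$ be distinct points, and let $\ell_i$ be affine functions with $\ell_i(p_i)<0$. For all large $K$, the bifunction*
$$\mathcal B_K(x,u)=\max\Big\{\langle Tx,u-x\rangle,\ \max_i\big[\ell_i(u)-K\|x-p_i\|^2\big]\Big\}\tag{13}$$
*satisfies* (F1)–(F3), *and $0$ is its only equilibrium. It is also strongly monotone for all large $K$ if*
$$\ell_i(u)<\langle Tu,u-p_i\rangle\quad\text{and}\quad\ell_i(p_j)+\ell_j(p_i)<0\qquad\text{for all }u,i,j.\tag{14}$$

**Proof.** Choose $L$ so large that each polynomial $q_i(x)=\ell_i(x)+\|\nabla\ell_i-Tx\|^2/(4L)$ is negative at $p_i$. We have
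$$\ell_i(u)-\langle Tx,u-x\rangle=\ell_i(x)+\langle\nabla\ell_i-Tx,u-x\rangle\le q_i(x)+L\|u-x\|^2.$$
By Lemma 2.7, for large $K$,
$$0\le\mathcal B_K(x,u)-\langle Tx,u-x\rangle\le L\|u-x\|^2.\tag{15}$$
Hence $\mathcal B_K(x,x)=0$, and
$$\mathcal B_K(x,z)-\mathcal B_K(x,y)-\mathcal B_K(y,z)\le\langle T(x-y),z-y\rangle+L\|x-z\|^2,$$
which implies (F2). Continuity and convexity in $u$ are clear. By (15), the gradient of $\mathcal B_K(x,\cdot)$ at $x$ is $Tx$. So $x$ is an equilibrium exactly when $x=0$.

Now assume (14). The sum $\mathcal B_K(x,u)+\mathcal B_K(u,x)$ is a maximum of finitely many expressions. Up to exchanging $x$ and $u$, they are of three kinds, and it suffices to bound each by a negative multiple of $\|x-u\|^2$.

The first kind is $-\langle T(x-u),x-u\rangle$, for which this is clear.

The second kind is
$$[\ell_i(u)-\langle Tu,u-p_i\rangle]+\langle Tu,x-p_i\rangle-K\|x-p_i\|^2.$$
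The bracket is negative everywhere and has a negative definite quadratic part. It is therefore at most $-2\sigma(1+\|u\|^2)$ for some $\sigma>0$. By Young's inequality, for large $K$ the whole expression is at most $-\sigma(1+\|u\|^2+\|x-p_i\|^2)$. This suffices, since $\|x-u\|^2\le3(\|p_i\|^2+\|u\|^2+\|x-p_i\|^2)$.

The third kind is
$$\ell_i(u)+\ell_j(x)-K(\|x-p_i\|^2+\|u-p_j\|^2).$$
For small $\sigma>0$, the polynomial $\ell_i(u)+\ell_j(x)+\sigma\|x-u\|^2$ is negative at $(x,u)=(p_i,p_j)$. Lemma 2.7 on $\mathbb R^{2n}$ gives the required bound. $\square$

A *cycle* consists of a map $T$ as in Lemma 3.6 and $N$-periodic sequences, $N\ge2$, of points $\bar w_k,\bar y_k,\bar z_k$ and affine functions $f_k,g_k$. With $\bar d_k=\bar w_k-\bar z_k$, we require:

- (C1) $\bar w_{k+1}=\bar w_k-\tau\bar d_k$ and $\sum_{k=1}^N\bar w_k=0$, and the $2N$ points $\bar w_k,\bar y_k$ are distinct.
- (C2) $\nabla f_k=\bar w_k-\bar y_k$, $\nabla g_k=\bar d_k/\kappa$, $f_k(\bar w_k)<0$ and $g_k(\bar y_k)<0$.
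- (C3) $\langle T\bar w_k,u-\bar w_k\rangle<f_k(u)$ for $u\in\{\bar y_k,\bar z_k\}$, and $\langle T\bar y_k,\bar z_k-\bar y_k\rangle<g_k(\bar z_k)$.
- (C4) $\langle\bar w_k-\bar y_k,\bar z_k-\bar y_k\rangle-g_k(\bar z_k)<\frac\mu2(\|\bar w_k-\bar y_k\|^2+\|\bar z_k-\bar y_k\|^2)$.

Its bifunction $\mathcal B_K$ is (13), formed from the pairs $(\bar w_k,f_k)$ and $(\bar y_k,g_k)$.

Fix $\kappa,\tau,\mu,\varpi_1$ and the summable sequence $\{\epsilon_k\}$ of Algorithm 1. We say that a bifunction *traps the algorithms* if $\varpi_k\equiv\varpi_1$ and $\{x_k\}$ fails to converge in both of the following situations:

- in Algorithm 1, for all $x_1$ in some nonempty open set, all $x_0$, and all admissible $\theta_k$;
- in Algorithm 2, for some $x_1$ and $k_0\ge1$, with $\theta_k=0$ and $\beta_k=1/(k+k_0)$.

**Lemma 3.7.** *Given a cycle, for every large $K$ there is $\lambda>0$ such that*
$$\mathcal B(x,u)=\lambda^2\varpi_1^{-1}\mathcal B_K(x/\lambda,u/\lambda)$$
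*traps the algorithms.*

**Proof.** First let $\lambda=\varpi_1=1$. By (C1) and (C3), for large $K$ the term containing $f_k$ is the unique largest term of (13) at $(\bar w_k,\bar y_k)$ and at $(\bar w_k,\bar z_k)$. The same holds for $g_k$ at $(\bar y_k,\bar z_k)$. These properties persist near those points.

Suppose that $\varpi_k=1$ and $w_k=\bar w_k+\xi$, with $\xi$ small. By (C2), the first objective in (1) has zero gradient at $\bar y_k+\xi$. It is strongly convex, so $y_k=\bar y_k+\xi$. Since $\mathcal H_k=\mathbb R^n$, the same argument gives $z_k=\bar z_k+\xi$. By (C4) and continuity, $\Delta_k<\mu Q_k/2$. Thus there is $\delta>0$ such that
$$\varpi_k=1,\ \ w_k=\bar w_k+\xi,\ \ \|\xi\|<\delta\quad\Longrightarrow\quad\varpi_{k+1}=1,\ \ x_{k+1}=\bar w_{k+1}+\xi.\tag{16}$$

In Algorithm 1, if $\|x_1-\bar w_1\|+\sum\epsilon_k<\delta$, then (16) applies at every iteration. In Algorithm 2, take $x_1=\bar w_1$. The partial sums of $\{\bar w_k\}$ are bounded, so for large $k_0$ induction with (16) gives
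$$w_k=\bar w_k-\frac{\bar w_1+\dots+\bar w_k}{k+k_0}.$$
In both cases $w_k-x_k\to0$, while $\|x_{k+1}-w_k\|=\tau\|\bar d_k\|$ is bounded away from zero. Hence $\{x_k\}$ does not converge.

Passing from $\mathcal B_K$ to $\mathcal B$ replaces the step $1$ by $\varpi_1$ and multiplies the points and $\delta$ by $\lambda$. It remains to take $\lambda\delta>\sum\epsilon_k$. $\square$

This rescaling preserves (F1)–(F3) and strong monotonicity. It multiplies the weak Minty constant at $0$ by $\varpi_1$. We may therefore assume $\varpi_1=1$ in the next two proofs.

**Theorem 3.8.** *Let $\kappa,\tau,\varpi_1>0$, $\mu\in(0,1)$ and a summable sequence $\{\epsilon_k\}$ be given. If $\rho\ge0$ and $\rho>R\varpi_1$, then some bifunction on $\mathbb R^2$ satisfies Assumption 3.1 with this $\rho$ and traps the algorithms.*

**Proof.** Choose $t\in(0,\nu)$ with $\kappa(1-t-\tau/2)<\rho$. Since $t<\kappa h_\mu(t)$, we can choose $s\in(0,\min\{t,\frac12\})$ with $t<\kappa h_\mu(s)$ and $s\ne1-\tau$.

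Let $J$ be the rotation through $\pi/2$, and fix $\bar w_0$ with $\|\bar w_0\|=\tau/\sqrt2$. For $A>0$, define
$$\bar w_k=J^k\bar w_0,\quad\bar d_k=\tau^{-1}(I-J)\bar w_k,\quad\bar y_k=\bar w_k-(1-s)\bar d_k,\quad\bar z_k=\bar w_k-\bar d_k,$$
$$T=A\Big(I-\frac2\tau J\Big),\quad f_k(u)=(1-s)\langle\bar d_k,u-\bar w_k\rangle-1,\quad g_k(u)=\frac{\langle\bar d_k,u-\bar z_k\rangle-t}\kappa.$$
Then $\|\bar d_k\|=1$ and $\langle\bar w_k,\bar d_k\rangle=-\langle J\bar w_k,\bar d_k\rangle=\tau/2$.

**Claim 1:** *These data form a cycle for large $A$.*

We have $\bar y_k=J^k\bar y_0$, and $\bar y_k\ne0$ because $\langle J\bar y_k,\bar d_k\rangle=-\tau/2$. Also
$$\|\bar y_k\|^2-\|\bar w_k\|^2=(1-s)(1-s-\tau)\ne0.$$
This gives (C1) with $N=4$. Condition (C2) holds because $g_k(\bar y_k)=(s-t)/\kappa<0$. Next,
$$\langle T\bar w_k,\bar d_k\rangle=A(1+\tau/2),\qquad\langle T\bar y_k,\bar d_k\rangle=A(s+\tau/2),$$
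so the left sides in (C3) tend to $-\infty$ as $A\to\infty$. By (4), condition (C4) is the inequality $t<\kappa h_\mu(s)$.

**Claim 2:** *For large $A$, and then large $K$, we have $0\in S_\rho$.*

Put $u_k=-2\rho\bar d_k/\kappa$. If $\rho>0$, then $\|u_k\|^2/(4\rho)=\rho/\kappa^2$. By the choice of $t$,
$$g_k(u_k)=\frac{1-\tau/2-t}{\kappa}-\frac{2\rho}{\kappa^2}<-\frac\rho{\kappa^2}.$$
For large $A$ we also have $\langle T\bar y_k,u_k-\bar y_k\rangle\le-A\|\bar y_k\|^2<-\rho/\kappa^2$. Fix such an $A$.

Choose a ball $U_k$ about $\bar y_k$ on which $\langle Tx,u_k-x\rangle<-\rho/\kappa^2$, and whose closure contains none of the other seven points in (C1). For large $K$, we then have $\mathcal B_K(x,u_k)\le-\rho/\kappa^2$ on $U_k$. Outside the four balls, $\mathcal B_K(x,0)\le0$ for large $K$, because $\langle Tx,-x\rangle\le0$ and $f_k(0)<0$. This proves the claim.

Lemmas 3.6 and 3.7 now complete the proof. $\square$

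Theorem 3.8 does not assert pseudomonotonicity, even when $\rho=0$. To obtain strong monotonicity, we let the directions $\bar d_k$ run through the vertices of a regular simplex, so that they are nearly orthogonal. One further coordinate, of alternating sign, separates the two subproblems in (1).

**Theorem 3.9.** *Let $\varpi_1>0$, $\mu\in(0,1)$ and a summable sequence $\{\epsilon_k\}$ be given. If $0<\tau<2$ and $\kappa>\kappa^*(\tau,\mu)$, then for some $N$ there is a strongly monotone bifunction on $\mathbb R^N$ that satisfies Assumption 3.1 with $\rho=0$ and traps the algorithms.*

**Proof.** Put $t=1-\tau/2$ and $a=2/\tau-1>0$. By Lemma 2.3, $t<\kappa h_\mu(t)$. Choose $s\in(0,\min\{t,\frac12\})$ and $\chi,\eta>0$ such that
$$\frac t\kappa+\chi+\frac{2a\eta^2}{\kappa\tau}<h_\mu(s).\tag{17}$$
Put $\gamma=t-s>0$, and fix an even $N$ with $\gamma/(\kappa(N-1))<\chi$.

Let $E\subset\mathbb R^N$ be the subspace of vectors with coordinate sum zero, and let $U$ be the cyclic shift on $E$. Let $e_0$ be the unit vector in the direction $(N-1,-1,\dots,-1)$, and put $e_k=U^ke_0$. Then
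$$\sum_{k=1}^Ne_k=0,\qquad\langle e_j,e_k\rangle=-\frac1{N-1}\quad\text{for }j\not\equiv k\pmod N.$$
The map $I-U$ is invertible on $E$. Define
$$W=\tau(I-U)^{-1},\qquad Y=W-(1-s)I.$$
Since $U$ is orthogonal, $W+W^*=\tau I$, and so $Y+Y^*=-2\gamma I$. In particular, $Y$ is invertible. The map $T_0=-\kappa^{-1}(Y^*)^{-1}$ satisfies
$$\langle T_0v,v\rangle=\frac\gamma\kappa\|(Y^*)^{-1}v\|^2,\qquad\langle T_0v,Ye_k\rangle=-\frac1\kappa\langle v,e_k\rangle.\tag{18}$$

We work in $E\times\mathbb R\cong\mathbb R^N$. For $A>1$ and $\eta_k=(-1)^k\eta$, define
$$\bar w_k=(We_k,\eta_k),\qquad\bar y_k=(Ye_k,A^{-2/3}\eta_k),\qquad\bar z_k=(We_k-e_k,-a\eta_k),$$
so that $\bar d_k=(e_k,2\eta_k/\tau)$. Also define
$$T(v,\xi)=(T_0v,A\xi),\qquad f_k(u)=\langle\bar w_k-\bar y_k,u\rangle-\tfrac12A\eta^2,\qquad g_k(u)=\kappa^{-1}\langle\bar d_k,u\rangle-\chi.$$
By (18), $\langle Tu,u\rangle>0$ for $u\ne0$. Below, $O(\cdot)$ refers to $A\to\infty$ with all other quantities fixed. The points $\bar w_k,\bar y_k,\bar z_k$ remain bounded in this limit.

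**Claim 1:** *Conditions* (C1) *and* (C4) *hold.*

The identity $We_k-We_{k+1}=(I-U)We_k=\tau e_k$ gives the recursion in (C1). The sum vanishes because $N$ is even. The points are distinct because $W$ and $Y$ are injective and $A^{-2/3}<1$.

For (C4), we use $\langle We_k,e_k\rangle=\tau/2$ to obtain
$$\langle\bar w_k-\bar y_k,\bar z_k-\bar y_k\rangle\le-s(1-s),\qquad-g_k(\bar z_k)=\frac t\kappa+\frac{2a\eta^2}{\kappa\tau}+\chi.$$
The right side of (C4) is at least $\frac\mu2((1-s)^2+s^2)$. So (C4) follows from (4) and (17).

**Claim 2:** *Condition* (C3) *holds for large $A$.*

The values $f_k(\bar y_k)$ and $f_k(\bar z_k)$ are $-\frac12A\eta^2+O(1)$, and $g_k(\bar z_k)=O(1)$. The claim follows by comparison with
$$\begin{aligned}\langle T\bar w_k,\bar y_k-\bar w_k\rangle&=-(A-A^{1/3})\eta^2+O(1),\\\langle T\bar w_k,\bar z_k-\bar w_k\rangle&=-(1+a)A\eta^2+O(1),\\\langle T\bar y_k,\bar z_k-\bar y_k\rangle&=-aA^{1/3}\eta^2+O(1).\end{aligned}$$

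**Claim 3:** *Conditions* (14) *and* (C2) *hold for large $A$.*

Let $u=(v,\xi)$. By (18), the terms linear in $v$ cancel in the following expression:
$$\begin{aligned}\langle Tu,u-\bar y_k\rangle-g_k(u)&=\langle T_0v,v\rangle+A\xi^2-\Big(A^{1/3}+\frac2{\kappa\tau}\Big)\eta_k\xi+\chi\\&\ge\chi-O(A^{-1/3}).\end{aligned}$$
Similarly,
$$\begin{aligned}\langle Tu,u-\bar w_k\rangle-f_k(u)&=\big[\langle T_0v,v-We_k\rangle-(1-s)\langle e_k,v\rangle\big]\\&\quad+A\xi^2-(A+1-A^{-2/3})\eta_k\xi+\tfrac12A\eta^2\\&\ge\tfrac14A\eta^2-O(1),\end{aligned}$$
because the bracket is bounded below and does not depend on $A$. Both bounds are uniform in $u$. This proves the first half of (14).

For the second half, every sum that involves some $f_k$ tends to $-\infty$. The remaining sums satisfy
$$\begin{aligned}g_k(\bar y_j)+g_j(\bar y_k)&=-\frac{2\gamma}\kappa\langle e_j,e_k\rangle-2\chi+O(A^{-2/3})\\&\le\frac{2\gamma}{\kappa(N-1)}-2\chi+O(A^{-2/3}).\end{aligned}$$
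They are negative for large $A$, by the choice of $N$. The diagonal cases of (14) give the inequalities in (C2), and the gradients in (C2) are correct by definition.

Lemmas 3.6 and 3.7 now apply. Strong monotonicity implies (F4) with $\rho=0$. $\square$

**Remark 3.10.** Consider solvable pseudomonotone problems satisfying (F1)–(F3), with $0<\tau<2$. Theorems 3.4, 3.5 and 3.9 show that (2) is the convergence region up to its boundary, and that strong monotonicity does not move this boundary. In particular:

- No choice of $\tau$ guarantees convergence when $\kappa\ge4/(1+\mu)$.
- Throughout the region, $\kappa\tau<2/(1+\mu)$ by Lemma 2.3(ii). Thus relaxation does not allow a larger product than $\tau=1$ does.
- For $\kappa=1$, the threshold for over-relaxation is $\tau=2\sqrt{2-\mu}\big/\big(\sqrt\mu+\sqrt{2-\mu}\big)$.

## 4. Applications and examples

**Example 4.1.** The image restoration model in [7] minimizes a convex least-squares function $\varphi$ over a box, using
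$$\mathcal B(x,y)=\varphi(y)-\varphi(x).\tag{19}$$
For such bifunctions the convergence region is larger than (2). For instance, it contains $(\kappa,\tau)=(10,0.1)$, a pair that fails on some strongly monotone problem for every $\mu$. Parameters tuned on image restoration therefore need not be safe for other equilibrium problems.

**Theorem 4.2.** *Let $\varphi:\mathcal H\to\mathbb R$ be convex and continuous and attain its minimum on $C$, and let $\mathcal B$ be given by (19). If $\tau\max\{1,\kappa\}<2$, then Algorithm 1 converges weakly to a minimizer. If $\tau\max\{1,\kappa\}>2$, it can fail for a linear $\varphi$ on $\mathbb R^2$, with $\theta_k=0$.*

**Proof.** Conditions (F1)–(F3) hold and $\Delta_k=0$. We may assume that $\varpi_k\equiv1$ and $\min_C\varphi=0$. Put $\bar\kappa=\max\{1,\kappa\}$, $v=w_k-y_k$ and $e=y_k-z_k$, so that $d_k=v+e$. By (8), $\|e\|^2\le(\kappa-1)\langle v,e\rangle$. We claim that
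$$\langle v,d_k\rangle\ge\|d_k\|^2/\bar\kappa.\tag{20}$$
If $\kappa<1$, then $\langle d_k,e\rangle\le\kappa\langle v,e\rangle\le0$, which gives (20). If $\kappa\ge1$, then $\|e\|\le(\kappa-1)\|v\|$, and
$$\kappa\langle v,d_k\rangle-\|d_k\|^2=(\kappa-1)\|v\|^2+(\kappa-2)\langle v,e\rangle-\|e\|^2\ge(\kappa-1)\|v\|^2-\langle v,e\rangle\ge0.$$

Suppose that $\tau\bar\kappa<2$. Let $m\ge0$ be the Moreau envelope from Section 2, so that $\nabla m(w_k)=v$. By (20) and the Lipschitz continuity of $\nabla m$,
$$m(x_{k+1})\le m(w_k)-\tau(1/\bar\kappa-\tau/2)\|d_k\|^2.$$
Let $p$ be a minimizer. By (7) and (8), $\langle d_k,z_k-p\rangle\ge-b_k\ge-\kappa\|d_k\|^2/4$. The identity in (11) then gives
$$\|x_{k+1}-p\|^2\le\|w_k-p\|^2+\|d_k\|^2.$$
Hence, for large $A$, the function $V(x)=\|x-p\|^2+Am(x)$ satisfies
$$V(x_{k+1})\le V(w_k)-\|d_k\|^2.$$

Since $V\ge0$ has a $(2+A)$-Lipschitz gradient, $\|\nabla V\|^2\le2(2+A)V$. Thus $\sqrt V$ is Lipschitz, and for some $M_2$,
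$$\sqrt{V(x_{k+1})}\le\sqrt{V(w_k)}\le\sqrt{V(x_k)}+M_2\epsilon_k.$$
By Lemma 2.5, $V(x_k)$ and $V(w_k)$ have a common finite limit. Hence $d_k\to0$ and $\{w_k\}$ is bounded. By convexity, $m(p)=0$ and Lemma 3.2(i),
$$0\le m(w_k)\le\langle w_k-y_k,w_k-p\rangle\to0.$$
Therefore $\|w_k-p\|$ converges. Since $w_k-x_k\to0$, Lemmas 3.2(ii) and 2.6 give weak convergence.

For the converse, if $\tau\ge2$, take $\varphi=0$ and $C=\{0\}$. Then $x_{k+1}=(1-\tau)x_k$, which does not converge for $x_1\ne0$. If $\tau<2<\kappa\tau$, put
$$q=\frac{\kappa\tau}2,\qquad a=\sqrt{\frac{q(q-1)}{2/\tau-1}},\qquad\varphi(u)=u_2,\qquad C=\{u\in\mathbb R^2:a|u_1|\le qu_2\le q\}.$$
Let $w_k=(\pm a,1-q)$. The vector $n=w_k-(0,1)=(\pm a,-q)$ lies in $N_C(0)$. Hence $y_k=0$ and $\mathcal H_k=\{u:\langle n,u\rangle\le0\}$. The point
$$w_k-(0,\kappa)-\tfrac2\tau n=\big(\pm a(1-\tfrac2\tau),\,1-q\big)$$
is orthogonal to $n$. It is therefore the projection of $w_k-(0,\kappa)$ onto $\mathcal H_k$, which is $z_k$. Thus $x_{k+1}=(\mp a,1-q)$, and the orbit has period two. $\square$

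**Example 4.3.** Take $\mu=0.44$ and $\varpi_1=0.65$, as in the experiments of [7]. Table 1 lists rounded values of (5). The third row is the choice made in [7] for Algorithm 1. The last three rows have the same product $\kappa\tau$, yet their values of $R$ differ by a factor of more than two.

**Table 1.** The threshold $R$ for $\mu=0.44$.

| $\kappa$ | $\tau$ | $\kappa\tau$ | $\nu$ | $R$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 0.347 | 0.153 |
| 0.5625 | 1 | 0.5625 | 0.168 | 0.187 |
| 0.75 | 0.75 | 0.5625 | 0.242 | 0.287 |
| 25/18 | 0.405 | 0.5625 | 0.500 | 0.413 |

On $C=\mathbb R^2$, consider the bifunction of Nash–Cournot form
$$\mathcal B(x,y)=\langle Px+qy,y-x\rangle,\qquad P=J-0.15I,\quad q=0.05,$$
where $J$ is again the rotation through $\pi/2$. Its only equilibrium is $0$. It is not pseudomonotone, since $\mathcal B(y,0)=0.15\|y\|^2$.

Minimizing the quadratic in Definition 2.2 shows that $0\in S_\rho$ exactly when $\langle Py,y\rangle+\rho\|(P+qI)y\|^2\ge0$ for all $y$. We may thus take $\rho=0.15/1.01$. Condition (F2) holds with $c_1=c_2=\frac12\|P-qI\|=\frac12\sqrt{1.04}$, so (6) gives $\rho/\varpi<0.345$. With the parameters in the last row, Theorems 3.4 and 3.5 guarantee convergence from every starting point.

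## 5. Conclusions

Under Assumption 3.1, the number $R$ in (5) is the exact threshold for the ratio $\rho/\varpi$ in both relaxed inertial subgradient extragradient methods. For pseudomonotone problems this gives the region (2), which is already sharp for strongly monotone bifunctions. For convex minimization, the threshold for Algorithm 1 is $\tau\max\{1,\kappa\}=2$. Two questions remain open: the behavior on the boundaries of these regions, and whether the region for monotone bifunctions is larger in a fixed dimension.
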